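\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\lb}{\mathrm{lb}}

\title{A Short Proof of the Sum-of-Squares Convergence Rate\\ for the Gromov-Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Gromov-Wasserstein (GW) problem minimizes a non-convex quadratic form over a transportation polytope. Tran, Nguyen and Soh proved that its Schm\"udgen-type sum-of-squares (SOS) hierarchy converges at the rate $\mathcal{O}(1/r)$. We give a short proof of their theorem from Farkas' lemma and the formula for the variance of a sample mean. For marginals with $m$ and $n$ atoms and costs bounded by $K$, the error at every level $r\geq 2$ is at most $\sqrt{mn}\,K/(2r-2)$. This sharpens the original bound and removes its requirement that $r\geq 4mn$. For the squared distortion between Euclidean point clouds, the same proof gives a bound that does not depend on the number of points.
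\end{abstract}

\section{Introduction}

Let $(\CX,d_\CX,\mu)$ and $(\CY,d_\CY,\nu)$ be metric measure spaces on the points $x_1,\dots,x_m$ and $y_1,\dots,y_n$. Their \emph{couplings} form the polytope
\[
\Pi:=\Big\{\pi\in\RR^{m\times n}:\ \pi\geq0,\ \ \textstyle\sum_j\pi_{ij}=\mu_i\ \ \forall i,\ \ \sum_i\pi_{ij}=\nu_j\ \ \forall j\Big\}.
\]
Given a cost function $c$, put $L_{ij,kl}:=c(d_\CX(x_i,x_k),d_\CY(y_j,y_l))$. This is a symmetric $mn\times mn$ matrix, and we set $K:=\max|L_{ij,kl}|$. The discrete \emph{Gromov-Wasserstein} problem \cite{Mem11} is
\begin{equation}\tag{DGW}\label{eq:dgw}
\GW:=\min_{\pi\in\Pi}L(\pi),\qquad L(\pi):=\sum_{i,j,k,l}L_{ij,kl}\,\pi_{ij}\pi_{kl}.
\end{equation}

\textbf{Semidefinite lower bounds.} The SOS hierarchy approximates $\GW$ from below by the values $\lb_r$ of a sequence of semidefinite programs, which we recall in Section~\ref{sec:background}. The main theorem of Tran, Nguyen and Soh \cite[Theorem 4.1]{TNS25} states that, for $r\geq4mn$,
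\begin{equation}\label{eq:tns}
0\leq \GW-\lb_r\leq \frac{C}{r^2}\big(K-\GW+3\sqrt{mn}\,KB\big)+\frac{C^{1/2}}{r}\,3\sqrt{mn}\,KB .
\end{equation}
The constants $B$ and $C$ depend only on $m$ and $n$, and they come from the two tools used in the proof. That proof moves the marginal constraints into the objective as a penalty. It then applies Slot's $\mathcal{O}(1/r^2)$ theorem for the simplex \cite{Slo22}, which rests on closed forms for Christoffel-Darboux kernels and supplies $C$. A Hoffman-type bound on the distance to $\Pi$ controls the effect of the penalty and supplies $B$. Finally, the penalty weight is tuned to balance the two errors.

\subsection{Our contributions}

We prove that
\[
0\leq\GW-\lb_r\leq\frac{\sqrt{mn}\,K}{2r-2}\qquad\text{for all } r\geq2,
\]
which gives \eqref{eq:tns} even with $B=C=1$.

The proof writes down a certificate. Adding a suitable positive semidefinite quadratic, centered at any point, makes $L(\pi)-\GW$ convex and keeps it non-negative on $\Pi$. Such a polynomial has a certificate of degree two. We take the center to be the empirical distribution of $N$ samples from $\pi$, and average over the samples. The probabilities are monomials in $\pi$, so the average is a certificate of degree $N+2$. The added quadratic averages to a variance, which is of order $1/N$.

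The centers need not be couplings, so the distance to $\Pi$ never has to be estimated. The argument uses no Positivstellensatz, no earlier convergence rate, and no orthogonal polynomials.

\textbf{Prior work.} Three lines of work are relevant.

First, there are now general theorems that give a rate for \eqref{eq:dgw}. The rate $\mathcal{O}(1/r)$ on polytopes follows from Tran and Toh \cite{TT25} and from Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ26}. Like \cite{TNS25}, these works combine a kernel-based theorem on a simple domain with a \L ojasiewicz-type error bound. Faster rates are also known. Zhao and Gan \cite{ZG26} obtain $\mathcal{O}(\log^4r/r^2)$ for every Archimedean quadratic module, using the effective Krivine-Stengle theorem and rational approximation. Taveira Blomenhofer et al.\ \cite[Remark 2.24]{TB+26} announce $\mathcal{O}(1/r^2)$ for a class of sets that includes polytopes. We do not match these faster rates. Our aim is an elementary proof of \eqref{eq:tns}, with a small explicit constant.

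Second, averaging against multinomial weights is Bernstein's classical device. It is closely tied to the $\mathcal{O}(1/r)$ bound of Bomze and de Klerk for quadratic optimization over the simplex \cite{BdK02}, and the variance computation below appears in the treatment by de Klerk, Laurent and Sun \cite{dKLS15}. These are the closest precedents for our argument. They average the \emph{values} of the objective at grid points, which requires a lower bound on the objective over the whole simplex. We average \emph{convex majorants} of the objective, which requires a lower bound only on $\Pi$. Multiplying certificates by monomials is also the dual counterpart of conditioning in SOS rounding \cite{BRS11}.

Third, replacing the concave part of a quadratic by its tangents is a standard idea. For the GW problem, it underlies the duality theory of \cite{ZGMS24}. Barman \cite{Bar15} uses Maurey's sampling argument to approximate bilinear programs by solving one convex program per empirical distribution, and our certificate can be seen as an SOS counterpart of that scheme. Exactness of the SOS relaxation for convex quadratic programs (Lemma~\ref{lem:convex}) is well known; see \cite{Las09} for more general results.

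\section{Background}\label{sec:background}

We use a single letter $a$ for a cell $(i,j)$, view $\pi$ as a vector in $\RR^{mn}$, and write $e_a$ for the standard basis vectors. For a symmetric matrix $P$ we write $P(x):=x^\top Px$. Let $h_1,\dots,h_{m+n}$ be the affine polynomials $\sum_j\pi_{ij}-\mu_i$ and $\sum_i\pi_{ij}-\nu_j$, in this order. Note that
\begin{equation}\label{eq:mass}
h_1+\dots+h_m=\textstyle\sum_a\pi_a-1 .
\end{equation}

The \emph{truncated pre-ordering} $\CT_k$ of $\Pi$ is the convex cone of finite sums of polynomials of the forms
\[
\pi^\gamma q(\pi)^2\qquad\text{and}\qquad \lambda(\pi)\,h_t(\pi),
\]
each of degree at most $k$. Here $\pi^\gamma$ is a monomial, possibly $1$, and $q,\lambda$ are real polynomials. Every monomial is a square-free monomial times a square, so this is the cone $\CT(\Pi)_k$ of \cite[Section 3.1]{TNS25}. By definition, multiplication by a monomial of degree $N$ maps $\CT_k$ into $\CT_{k+N}$. Level $r$ of the \emph{Schm\"udgen-type SOS hierarchy} is
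\[
\lb_r:=\sup\{\tau\in\RR:\ L(\pi)-\tau\in\CT_{2r}\}.
\]
Elements of $\CT_{2r}$ are non-negative on $\Pi$, and hence $\lb_r\leq\GW$.

We use the affine form of Farkas' lemma \cite[Corollary 7.1h]{Sch86}. For the non-empty polytope $\Pi$, it says that every affine function that is non-negative on $\Pi$ can be written as
\begin{equation}\label{eq:farkas}
\alpha_0+\textstyle\sum_a\alpha_a\pi_a+\sum_t\beta_th_t(\pi),\qquad \alpha_0,\alpha_a\geq0,\quad\beta_t\in\RR .
\end{equation}

\section{Convergence Analysis}

\begin{theorem}\label{thm:main}
For every integer $r\geq2$,
\[
0\leq\GW-\lb_r\leq\frac{\sqrt{mn}\,K}{2r-2}.
\]
More generally, $\sqrt{mn}\,K$ may be replaced by $\kappa:=\max_aP_{aa}$ for any symmetric matrix $P$ with $P\succeq0$ and $L+P\succeq0$.
\end{theorem}

To recover \eqref{eq:tns}, note that $\GW\leq K$, so the first term on its right-hand side is non-negative. Since $2r-2\geq r$, the second term alone is at least our bound whenever $3C^{1/2}B\geq1$. The constants are not given numerical values in \cite{TNS25}, and \eqref{eq:tns} only weakens as they grow. We may take $B=C=1$. With the constant $B$ produced by the argument in \cite{TNS25}, which is at least $mn$, any $C\geq(3mn)^{-2}$ will do.

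The proof needs only the convex case as preparation.

\begin{lemma}\label{lem:convex}
If a convex polynomial $f$ of degree at most two is non-negative on $\Pi$, then $f\in\CT_2$.
\end{lemma}

\begin{proof}
Let $\pi^*$ minimize $f$ over $\Pi$, and expand
\[
f(\pi)=\big[f(\pi^*)+\nabla f(\pi^*)^\top(\pi-\pi^*)\big]+\tfrac12(\pi-\pi^*)^\top(\nabla^2f)(\pi-\pi^*).
\]
We have $f(\pi^*)\geq0$, and first-order optimality gives $\nabla f(\pi^*)^\top(\pi-\pi^*)\geq0$ on $\Pi$. Hence the bracket has the form \eqref{eq:farkas}. The last term is a sum of squares of affine functions because $\nabla^2f\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ and $\kappa$ be as in the statement, and put $N:=2r-2$.

[Convexifying]: For each sequence of cells $w=(a_1,\dots,a_N)$, define
\[
\pi_w:=\pi_{a_1}\cdots\pi_{a_N},\qquad \widehat w:=\frac{e_{a_1}+\dots+e_{a_N}}{N},\qquad f_w(\pi):=L(\pi)-\GW+P(\pi-\widehat w).
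\]
The polynomial $f_w$ is convex because $L+P\succeq0$, and it is non-negative on $\Pi$ because $P\succeq0$. Lemma~\ref{lem:convex} gives $f_w\in\CT_2$, so $\pi_wf_w\in\CT_{2r}$.

[Averaging]: Let $\pi$ be any probability vector in $\RR^{mn}$. Then $\pi_w$ is the probability that $N$ independent draws from $\pi$ produce $w$. The sample mean $\widehat w$ has expectation $\pi$ and covariance matrix $(\mathrm{Diag}(\pi)-\pi\pi^\top)/N$. Therefore
\[
\sum_w\pi_w=1,\qquad \sum_w\pi_w\,P(\pi-\widehat w)=\frac1N\Big(\sum_aP_{aa}\pi_a-P(\pi)\Big),
\]
and consequently
\begin{equation}\label{eq:certificate}
L(\pi)-\GW+\frac{\kappa}{N}\;=\;\sum_w\pi_wf_w(\pi)+\frac1N P(\pi)+\frac1N\sum_a(\kappa-P_{aa})\,\pi_a .
\end{equation}

[Reading off the certificate]: Each term on the right of \eqref{eq:certificate} lies in $\CT_{2r}$. The two sides are polynomials of degree at most $2r$ that agree on all probability vectors, and hence on the hyperplane $\sum_a\pi_a=1$. Their difference is thus $\sum_a\pi_a-1$ times a polynomial of degree at most $2r-1$. By \eqref{eq:mass}, every such product lies in $\CT_{2r}$. So the left side of \eqref{eq:certificate} lies in $\CT_{2r}$, which gives $\lb_r\geq\GW-\kappa/N$.

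[Choosing $P$]: Let $P$ be obtained from $L$ by replacing each eigenvalue with its absolute value. Then $P\succeq0$, $L+P\succeq0$ and $P^2=L^2$, so that
\[
P_{aa}\leq\|Pe_a\|_2=\|Le_a\|_2\leq\sqrt{mn}\,K.\qedhere
\]
\end{proof}

\subsection{Consequences}

\textbf{Moment and Putinar-type formulations.} The bound passes directly to the moment and Putinar-type hierarchies of \cite{TNS25}. The moment relaxation (S-DGW-r) minimizes $\ell(L)$ over linear functionals $\ell$ with $\ell(1)=1$ that are non-negative on $\CT_{2r}$. Its value therefore lies between $\lb_r$ and $\GW$. The Putinar-type hierarchy is formed after substituting $\pi_a=\widetilde\pi_a^2$. This substitution turns each term $\pi^\gamma q^2$ of our certificate into a square, and it doubles degrees. The same error bound thus holds at level $2r$ of that hierarchy.

\textbf{Euclidean point clouds.} For structured costs, a better choice of $P$ removes the factor $\sqrt{mn}$. The following case includes the cost used in the experiments of \cite{TNS25}.

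\begin{corollary}\label{cor:euclid}
Let $\CX$ and $\CY$ be finite subsets of Euclidean spaces, each of diameter at most $D$. Let $c(s,t)=(s^q-t^q)^2$ with $0<q\leq2$. Then $\GW-\lb_r\leq16D^{2q}/(r-1)$ for all $r\geq2$.
\end{corollary}

\begin{proof}
By scaling, assume $D=1$. Schoenberg's theorem \cite{Sch38} says that the power $q/2\in(0,1]$ of a Euclidean metric embeds isometrically in Hilbert space. Hence there are vectors $u_i,v_j$ with
\[
\|x_i-x_k\|^q=\|u_i-u_k\|^2,\qquad\|y_j-y_l\|^q=\|v_j-v_l\|^2.
\]
After translating so that $u_1=0$ and $v_1=0$, all these vectors have norm at most one. Put $\rho_{ij}:=\|u_i\|^2-\|v_j\|^2\in[-1,1]$ and
\[
U_{ij,kl}:=\tfrac12(1-\rho_{ij})(1-\rho_{kl})+2\langle u_i,u_k\rangle,\qquad
V_{ij,kl}:=\tfrac12(1+\rho_{ij})(1+\rho_{kl})+2\langle v_j,v_l\rangle .
\]
Both matrices are positive semidefinite, with diagonal entries at most $4$. Moreover,
\[
(V-U)_{ij,kl}=\|u_i-u_k\|^2-\|v_j-v_l\|^2 .
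\]
Writing $\circ$ for the entrywise product, we get $L=U\circ U+V\circ V-2\,U\circ V$. Entrywise products of positive semidefinite matrices are positive semidefinite, by Schur's product theorem. So Theorem~\ref{thm:main} applies with $P=2\,U\circ V$ and $\kappa\leq32$.
\end{proof}

\section{Conclusions and Future Directions}

The $\mathcal{O}(1/r)$ rate for the GW hierarchy follows from the single identity \eqref{eq:certificate}, which averages degree-two certificates of convex problems. The resulting constant is explicit and independent of the marginals.

Two questions remain. One is to determine which other costs and metrics admit a bound independent of $m$ and $n$, as in Corollary~\ref{cor:euclid}. The other is whether the faster asymptotic rates of \cite{ZG26,TB+26} can hold with constants of comparably small size.

\end{document}
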